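# Band Mechanisms for Investment Regulation under Herding

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor who copies a cautious leader gives up expected wealth, and a regulator may pay to weaken this imitation. Wang and Zhao (2026) model this situation and state that, under a fixed regulatory cost, the regulator should intervene exactly when herding exceeds a threshold. We show that, for a positive cost, this policy is suboptimal whenever the policy utility is concave, and that its compensation is not incentive compatible. We then solve their problem exactly and allow time-varying market coefficients. As in their analysis, investment decisions are deterministic and herding can only be understated. If the policy utility is concave, the cost is positive, and the variance of the risky asset varies by a factor of at most 3, the regulated herd coefficients form one bounded band, possibly empty. The constant 3 is sharp. We give the least compensation explicitly. We also treat costly compensation, which they leave open, and reduce it to the choice of one monotone function. Under the band assumptions, a smooth positive prior density and a small compensation cost, the optimal band ends in a plateau.

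**Keywords:** Herding, incentive compatibility, investment decision, mechanism design, costly compensation.

## 1. Introduction

Many investors adjust their portfolios toward that of a visible expert. If the expert is the more cautious party, imitation lowers the imitator's expected fund. A regulator can counter it with advice or disclosure, but intervention has a cost, and only the investor knows how strongly he/she herds. The regulator must therefore decide whom to regulate, how strongly, and at what price.

### 1.1 Investment and Regulation under Herding

Merton (1969) solves the continuous-time problem of a rational investor. The work in Wang and Zhao (2024) adds a quadratic penalty for deviating from a leader, and Wang and Zhao (2025) study mutual influence among investors.

The closest work is Wang and Zhao (2026), cited below as WZ. It introduces a regulator and assumes constant market coefficients and socially costless compensation. Its main result (Theorems 5 and 7 there) is a switch: a follower who is less risk-averse than the leader receives the strongest policy whenever his/her herd coefficient exceeds a threshold. The derivation uses the claim that the gain from regulation increases with herding (Theorem 9 there), and it replaces incentive compatibility with a first-order condition. We show that both steps fail. WZ leave time-varying coefficients and costly compensation for future work.

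### 1.2 Mechanism Design with One-Sided Reports

The follower in WZ can understate herding but cannot overstate it. Moore (1984) and Celik (2006) study such one-sided constraints. Yang (2022) gives the optimal transfers for an arbitrary allocation with finitely many types. For a continuum of types, Krähmer and Strausz (2025) show that every allocation is implementable, characterize information rents through the monotone envelope of the allocation, and show that optimal contracts may be non-monotone. Our Theorem 2 adapts their characterization, after we prove that the herding model has the required single-crossing property. We also use the virtual surplus of Myerson (1981) and a proportional cost of public funds, as in Laffont and Tirole (1986).

These tools do not determine which followers should be regulated. Our contributions are as follows.

- We find the optimal policy and its least compensation in time-varying markets (Theorems 2–4). For a concave policy utility and a positive regulatory cost, the regulated set is a bounded interval if the variance ratio is at most 3. It can be disconnected for every larger ratio.
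- For costly compensation and any continuous positive prior density, we construct an optimal mechanism from a monotone ceiling (Theorem 5). We derive its shape for a small compensation cost (Theorem 6) and for constant volatility (Theorem 7), each under stated regularity assumptions.
- For a concave policy utility and a variance ratio of at most 3, we prove that the gain from regulation rises and then falls to zero (Theorem 8).

All proofs are in Appendix A.

## 2. Problem Formulation

This section recalls the model of WZ, with time-varying coefficients, and states the regulator's two problems.

### 2.1 The Financial Market

On $[0,T]$, the interest rate $r_t$, the excess return $\nu_t>0$ and the volatility $\sigma_t$ are bounded, measurable and deterministic, with $\inf_t\sigma_t>0$. For a function $X$ of time, we write

$$
\langle X\rangle:=\frac1\Theta\int_0^TX_t\frac{\nu_t^2}{\sigma_t^2}\,dt,\qquad \Theta:=\int_0^T\frac{\nu_t^2}{\sigma_t^2}\,dt .
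$$

Let $B_t:=\exp\int_t^Tr_s\,ds$. The *variance ratio* is $\beta:=\sup_t\sigma_t^2/\inf_t\sigma_t^2$. In WZ, $\beta=1$.

A *decision* $\boldsymbol\pi\in L^2[0,T]$ is the amount held in the risky asset. With a Wiener process $z$, it generates the fund

$$
dx_t=(r_tx_t+\nu_t\pi_t)\,dt+\sigma_t\pi_t\,dz_t,\qquad x_0=0 .
$$

Decisions are deterministic functions of time. This is the class in which the response formula used by WZ is derived, since that derivation takes $x_T$ to be Gaussian (Wang and Zhao (2024)).

### 2.2 The Leader

The leader has exponential utility with risk coefficient $\tilde\alpha>0$ and takes Merton's decision $\tilde\pi_t:=\nu_t/(\tilde\alpha\sigma_t^2B_t)$.

### 2.3 The Follower

The follower has utility $\varphi(x):=-\alpha^{-1}\exp(-\alpha x)$, with a known $\alpha>0$, and a private *herd coefficient* $\eta\ge0$. When regulation leaves an effective coefficient $e\ge 0$, he/she solves

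$$
\sup_{\boldsymbol\pi}\ \mathbb E\varphi(x_T)-e\,\delta(\boldsymbol\pi),\qquad \delta(\boldsymbol\pi):=\frac12\int_0^TB_t^2(\pi_t-\tilde\pi_t)^2dt. \tag{1}
$$

We denote the values of $\mathbb E\varphi(x_T)$ and $\delta$ at the optimum by $U(e)$ and $D(e)$, and we set

$$
\Lambda:=\Theta\,(1/\alpha-1/\tilde\alpha),\qquad b:=\Theta\,(1-\alpha/\tilde\alpha)^2 .
$$

### 2.4 The Regulator

The follower reports some $\hat\eta\in[0,\eta]$. A *mechanism* is a deterministic pair consisting of a *policy* $q(\hat\eta)\in[0,\hat\eta]$ and a *compensation* $c(\hat\eta)\ge0$. As in WZ, $q(\hat\eta)=\hat\eta$ is the strongest policy.

The policy lowers the herd coefficient by the *reduction* $d(\hat\eta):=u(q(\hat\eta))$, and the compensation adds $v(c(\hat\eta))$ to the follower's payoff. The *policy utility* $u$ and the *compensation utility* $v$ are continuous, strictly increasing and zero at zero. Moreover, $u(q)<q$ for $q>0$, and $v$ is unbounded. Any nonzero policy costs the regulator $\kappa\ge0$.

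### 2.5 The Overall Optimization Problem

Following equations (13) and (18) of WZ, the follower evaluates a report with his/her true coefficient:

$$
\Pi(\eta,\hat\eta):=U(\eta-d(\hat\eta))-\eta D(\eta-d(\hat\eta))+v(c(\hat\eta)).
$$

A mechanism is *admissible* if it satisfies individual rationality (IR) and incentive compatibility (IC):

$$
\Pi(\eta,\eta)\ge U(\eta)-\eta D(\eta),\qquad \Pi(\eta,\eta)\ge\Pi(\eta,\hat\eta)\qquad(0\le\hat\eta\le\eta).
$$

Problem $\mathsf P_0$ is that of WZ. It asks for an admissible mechanism that maximizes $\mathbb Ex_T-\kappa\mathbf 1\{q(\eta)>0\}$ at every $\eta$.

In problem $\mathsf P_\lambda$, each unit of compensation utility costs $\lambda>0$. For linear $v$, this is a proportional cost of funds. The regulator has a prior $F$ with a continuous density $f>0$ on $[0,\infty)$ and maximizes

$$
\int_0^\infty\big[\mathbb Ex_T-\kappa\mathbf 1\{q(\eta)>0\}-\lambda v(c(\eta))\big]\,dF(\eta)
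$$

over admissible Borel mechanisms.

## 3. The Optimal Decision and Mechanism

We first compute the follower's response. Next, we solve $\mathsf P_0$, and then we turn to $\mathsf P_\lambda$.

### 3.1 The Follower's Optimal Response

**Theorem 1.** *For each $e\ge0$, a unique $\zeta\ge0$ satisfies*

$$
e=\mathcal E(\zeta):=\alpha\zeta\exp\frac{b\langle p^2\rangle-\Theta}{2},\qquad p_t:=\frac{\zeta}{\zeta+\sigma_t^2}. \tag{2}
$$

*The unique solution of (1) is $\omega_t(e)=\big(p_t+(1-p_t)\tilde\alpha/\alpha\big)\tilde\pi_t$. Its expected terminal fund is $\Theta/\alpha-P(e)$, where $P(e):=\Lambda\langle p\rangle$.*

*If $\alpha<\tilde\alpha$, then $P$ and $W:=-D'$ are smooth on $[0,\infty)$, $P(0)=0$, $P(\infty)=\Lambda$, and*

$$
P'>0>P'',\qquad W>0>W',\qquad W/P'\ \text{is decreasing},\qquad U'(e)=-eW(e). \tag{3}
$$

Theorem 1 extends the response formula of Wang and Zhao (2024) to time-varying markets and adds the shape properties (3). The quantity $P(e)$ is the expected fund lost to herding.

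If $\alpha\ge\tilde\alpha$, then $P$ is nonincreasing, so $q=c=0$ solves both problems. **From now on, we assume $\alpha<\tilde\alpha$.**

### 3.2 The Regulator's Optimal Mechanism

**The IR and IC constraints.** A reduction $y\le\eta$ raises the expected fund by $G(\eta,y)$. By the last identity in (3), it lowers the follower's payoff by $\ell(\eta,y)$, where

$$
G(\eta,y):=P(\eta)-P(\eta-y),\qquad \ell(\eta,y):=\int_0^y\xi\,W(\eta-\xi)\,d\xi .
$$

The function

$$
\rho(\eta,y):=-\partial_\eta\ell(\eta,y)=-\int_0^y\xi\,W'(\eta-\xi)\,d\xi
$$

is nonnegative and strictly increasing in $y$. This is the single-crossing property. We call $R(\eta):=v(c(\eta))-\ell(\eta,d(\eta))$ the follower's *rent*.

**Theorem 2.** *A mechanism is admissible if and only if $R(0)\ge0$ and*

$$
R(\eta)-R(\hat\eta)\ge\int_{\hat\eta}^{\eta}\rho\Big(\xi,\sup_{[\hat\eta,\xi]}d\Big)d\xi\qquad(0\le\hat\eta\le\eta). \tag{4}
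$$

*Every policy $q$ can be made admissible. The pointwise least compensation $c_q$ that does so is given by*

$$
v(c_q(\eta))=\ell(\eta,d(\eta))+\int_0^\eta\rho\Big(\xi,\sup_{[0,\xi]}d\Big)d\xi. \tag{5}
$$

Theorem 2 shows that the least rent is governed by the strongest reduction a follower could obtain by understating. It covers discontinuous and non-monotone policies, which a first-order condition does not.

**The optimal policy.** The *economic gain* of the strongest policy is $g(\eta):=G(\eta,u(\eta))$. Our main result is the following.

**Theorem 3.**

1. *The policy $q^*(\eta)=\eta\,\mathbf 1\{g(\eta)>\kappa\}$, with compensation $c^*:=c_{q^*}$, solves $\mathsf P_0$. Every optimal policy agrees with $q^*$ wherever $g\ne\kappa$.*
2. *If $\kappa>0$ and $\eta-u(\eta)$ is unbounded, no optimal policy regulates all sufficiently large $\eta$. This applies to every concave $u$.*
3. *If $\beta\le3$, $u$ is concave and $0<\kappa<\sup g$, then $g=\kappa$ has exactly two roots $0<\eta_-<\eta_+<\infty$, and*
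$$
q^*(\eta)=\eta\,\mathbf 1\{\eta_-<\eta<\eta_+\}. \tag{6}
$$
4. *For every $\beta>3$, there are a market with variance ratio $\beta$, risk coefficients $\alpha<\tilde\alpha$, a concave $u$ and a cost $\kappa>0$ for which $\{g>\kappa\}$ is not an interval.*

Theorem 3 shows that, in the constant market of WZ with concave $u$, the switch must be replaced by a band. A weak herder loses too little to justify the cost. A very strong herder stays close to the leader even after the strongest policy, so regulating him/her also fails to recover the cost. The band persists for every horizon and all $\alpha<\tilde\alpha$ as long as the variance ratio is at most 3, and no larger bound suffices.

**The optimal compensation.**

**Theorem 4.** *Every solution of $\mathsf P_0$ pays at least $c^*(\eta)$ at every $\eta$. Under the assumptions of Theorem 3(3),*

$$
v(c^*(\eta))=\begin{cases}0,&\eta\le\eta_-,\\ C(\eta),&\eta_-<\eta<\eta_+,\\ C(\eta_+)-\ell(\eta,u(\eta_+)),&\eta\ge\eta_+,\end{cases} \tag{7}
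$$

*where*

$$
C(\eta):=\ell(\eta_-,u(\eta_-))+\int_{\eta_-}^{\eta}u(\xi)u'(\xi)W(\xi-u(\xi))\,d\xi .
$$

*For $u(q)=kq$, the integral equals $\frac{k^2}{(1-k)^2}\big[U((1-k)\eta_-)-U((1-k)\eta)\big]$.*

Theorem 4 shows that compensation jumps upward where regulation begins. Followers above the band are paid although they are unregulated, since they could otherwise report a value inside it. A similar payment appears in a two-type example of Yang (2022).

The jump is necessary for every $u$. For $\kappa>0$, the compensation in Theorem 7 of WZ is constant up to the threshold $\breve\eta>0$ and continuous there. A follower just above $\breve\eta$ who reports zero keeps almost the same payment and avoids a loss close to $\ell(\breve\eta,u(\breve\eta))>0$. That mechanism therefore violates IC.

### 3.3 The Optimal Mechanism with Costly Compensation

Let $\iota:=(1-F)/f$. We define the surplus, the virtual surplus and the reduced objective by

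$$
S:=G-\lambda\ell,\qquad \tilde S:=S-\lambda\iota\rho,\qquad H:=(S-\kappa)^+-\lambda\iota\rho .
$$

Let $d^I(\eta)$ be the largest $y\in[0,u(\eta)]$ with $\lambda yW(\eta-y)\le P'(\eta-y)$. A *ceiling* is a nondecreasing, right-continuous function $m$ with $0\le m\le d^I$.

**Theorem 5.** *Let $\lambda>0$.*

1. *Some ceiling maximizes $\int H(\eta,m(\eta))\,dF$. For any maximizer $m$, let $A:=\{\eta:S(\eta,m(\eta))>\kappa\}$. The reduction $d=m\mathbf 1_A$, with the compensation (5), solves $\mathsf P_\lambda$.*
2. *If $\kappa>0$, there is a finite $\bar\eta$ with $S(\eta,d^I(\eta))<\kappa$ for all $\eta\ge\bar\eta$, so $A$ is bounded. If $A$ is nonempty, a subset of $A$ of positive probability receives the common reduction $\sup m$.*
3. *If $\kappa>0$, a dynamic program using $O(n^2)$ one-dimensional integrals gives an admissible mechanism within $2P'(0)\bar\eta/n$ of the optimal value.*

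Theorem 5 shows that, once both costs are positive, the regulated set is bounded for every $u$. The policy also levels off, because raising its highest level increases the rent of all stronger herders. The next two theorems give more explicit shapes.

**Theorem 6.** *Under the assumptions of Theorem 3(3), let $f$ be continuously differentiable. There is $\lambda_0>0$ such that, for $0<\lambda<\lambda_0$, problem $\mathsf P_\lambda$ has an optimal policy*

$$
q(\eta)=\min\{\eta,\eta_2\}\,\mathbf 1\{\eta_1\le\eta\le\eta_3\},\qquad \eta_-<\eta_1<\eta_2<\eta_3<\eta_+ . \tag{8}
$$

*With $\bar m:=u(\eta_2)$, the thresholds satisfy*

$$
\tilde S(\eta_1,u(\eta_1))=S(\eta_3,\bar m)=\kappa,\qquad
\int_{\eta_2}^{\eta_3}\partial_yS(\eta,\bar m)\,dF=\lambda\int_{\eta_2}^{\infty}\iota(\eta)\,\partial_y\rho(\eta,\bar m)\,dF. \tag{9}
$$

*As $\lambda\to0$, we have $\eta_1\to\eta_-$ and $\eta_2,\eta_3\to\eta_+$.*

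Theorem 6 shows that a small compensation cost narrows the band at both ends and flattens its upper part.

**Theorem 7.** *Let $\sigma_t$ be constant, $b\le2$, $\iota$ nonincreasing and $\lambda>0$ arbitrary. Let $d^\circ(\eta)$ be the largest $y\in[0,u(\eta)]$ with*

$$
\lambda y\big[W(\eta-y)-\iota(\eta)W'(\eta-y)\big]\le P'(\eta-y).
$$

*If $\kappa=0$, the reduction $d^\circ$ is optimal. If $\kappa>0$, the set $A$ of Theorem 5 is a union of at most countably many intervals. On each of them, the optimal reduction is the minimum of $d^\circ$ and a constant.*

Theorem 7 shows that, without a fixed cost, one scalar inequality determines the policy for each follower. Since $b<\Theta$, the condition $b\le2$ holds for all $\alpha<\tilde\alpha$ in the market calibrated by WZ, where $\Theta\approx1.56$.

### 3.4 The Follower's Optimal Decision

Under each mechanism above, truthful reporting is optimal, and the follower invests $\omega_t(\eta-d(\eta))$. Under (6), this is $\omega_t(\eta-u(\eta))$ inside the band and the unregulated decision $\omega_t(\eta)$ on both sides of it.

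## 4. Impact of Regulation on Social Welfare

By Theorem 3, optimal regulation in $\mathsf P_0$ improves net welfare by $(g-\kappa)^+$. We now describe $g$.

**Theorem 8.** *For $\eta>0$,*

$$
0<g(\eta)\le\frac{\Lambda\alpha\sup_t\sigma_t^2}{\eta-u(\eta)}. \tag{10}
$$

*If $\beta\le3$ and $u$ is concave, then $g$ strictly increases to a unique maximum and then strictly decreases to zero. In that case, $\eta_-$ increases and $\eta_+$ decreases with $\kappa$.*

Theorem 8 shows that, under these assumptions, regulation helps most at an intermediate level of herding. For concave $u$, the net effect of a threshold policy tends to $-\kappa$ as $\eta\to\infty$.

This failure is not caused by the restriction to deterministic decisions. Suppose an adapted, square-integrable decision does at least as well in (1), with penalty $e\,\mathbb E\delta$, as copying the leader. Copying yields more than $-1/\alpha$, so $\mathbb E\delta\le1/(\alpha e)$. By the Cauchy–Schwarz inequality, the expected fund is then within $\|\nu\|_2\sqrt{2/(\alpha e)}$ of the leader's. The gain therefore still vanishes when $\eta-u(\eta)\to\infty$.

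## 5. Conclusion

We solved the regulation problem of WZ with global incentive constraints and time-varying coefficients. For a concave policy utility, a positive cost below the largest gain and a variance ratio of at most 3, the optimal policy is a band, and the bound 3 is sharp. Its least compensation includes an entry payment and a rent for followers above the band.

With costly compensation, an optimal mechanism comes from a monotone ceiling. For $\kappa>0$, we proved that it regulates a single band only when $\lambda$ is small. The number of bands for large $\lambda$ remains open, as do randomized mechanisms and the exact mechanism for adapted decisions.

## Appendix A. Proof of Theorems

### A.1 Theorem 1

Let $\pi^0:=(\tilde\alpha/\alpha)\tilde\pi$. Since $x_T$ is Gaussian, $\mathbb E\varphi(x_T)=-\mu/\alpha$, where

$$
\mu=\exp\Big\{-\frac\Theta2+\frac{\alpha^2}2\int_0^T\sigma_t^2B_t^2(\pi_t-\pi_t^0)^2dt\Big\}.
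$$

The objective (1) is thus strictly concave. Its stationarity condition is

$$
\alpha\mu\sigma_t^2(\pi_t-\pi^0_t)+e(\pi_t-\tilde\pi_t)=0 .
$$

With $\zeta=e/(\alpha\mu)$, this says that $\pi=p\tilde\pi+(1-p)\pi^0$. Then $\mu=\exp\{(b\langle p^2\rangle-\Theta)/2\}$, which gives (2). The function $\mathcal E$ is smooth, has a positive derivative and maps $[0,\infty)$ onto itself. Hence the stationary point exists and is the unique maximizer.

Write $\bar p(\zeta):=\langle p\rangle$. Substitution gives $\mathbb Ex_T=\Theta/\alpha-\Lambda\bar p$ and $D=b\,\bar p'/(2\alpha^2)$. Direct differentiation gives $\bar p'>0$, $\bar p''<0$ and $\bar p'''>0$ on $[0,\infty)$.

For $\zeta>0$, define

$$
n_j:=\langle p^j(1-p)\rangle,\qquad a_j:=\frac{n_{j+1}}{n_j},\qquad X:=bn_2,\qquad Y:=\frac X{1+X}.
$$

By the Cauchy–Schwarz inequality, $0<a_1\le a_2\le a_3<1$. Since $\zeta\,\partial_\zeta p=p(1-p)$, we have $\zeta n_j'=jn_j-(j+1)n_{j+1}$. Therefore

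$$
\zeta\bar p'=n_1,\qquad\zeta^2\bar p''=-2n_2,\qquad\zeta^3\bar p'''=6n_3, \tag{11}
$$

and $\mathcal E'=\alpha\mu(1+X)$. With $\Phi:=\log\mathcal E'$,

$$
\zeta\Phi'=X+(2-3a_2)Y\ge X-Y\ge0. \tag{12}
$$

Thus $\mathcal E$ is convex and $\zeta(e)$ is concave. The chain rule gives $P'>0>P''$ and $D'<0<D''$.

The ratio $W/P'$ is a positive multiple of $-\bar p''/\bar p'$. It decreases because $\zeta^4(\bar p'\bar p'''-\bar p''^2)=6n_1n_3-4n_2^2>0$. Finally, $\xi\mapsto U(\xi)-eD(\xi)$ is maximal at $\xi=e$, so $U'(e)=eD'(e)$. ∎

### A.2 Theorem 2

IR says that $R\ge0$. IC says that

$$
R(\eta)-R(\hat\eta)\ge\ell(\hat\eta,d(\hat\eta))-\ell(\eta,d(\hat\eta))=\int_{\hat\eta}^\eta\rho(\xi,d(\hat\eta))\,d\xi. \tag{13}
$$

Since $\rho$ is nonnegative and increases in $y$, the conditions $R(0)\ge0$ and (4) imply both.

Conversely, assume (13). Fix $\hat\eta<\eta$, $\varepsilon>0$ and a partition $\hat\eta=\xi_0<\dots<\xi_n=\eta$. Put $M(\xi):=\sup_{[\hat\eta,\xi]}d$, $s_0:=\hat\eta$ and $s_n:=\eta$. For $0<i<n$, choose $s_i$ as follows.

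- If $M(\xi_i)=M(\xi_{i-1})$, let $s_i:=s_{i-1}$.
- Otherwise, take $s_i\in(\xi_{i-1},\xi_i]$ with $d(s_i)>\max\{M(\xi_{i-1}),M(\xi_i)-\varepsilon\}$.

For $i<n$, both $s_i$ and $d(s_i)$ are nondecreasing, $s_i\le\xi_i$, and $d(s_i)\ge M(\xi_i)-\varepsilon$. Each point of $[\xi_j,\xi_{j+1})$ therefore lies in some $[s_i,s_{i+1})$ with $i\ge j$. Summing (13) along the $s_i$ gives

$$
R(\eta)-R(\hat\eta)\ge\sum_{j<n}\int_{\xi_j}^{\xi_{j+1}}\rho\big(\xi,(M(\xi_j)-\varepsilon)^+\big)\,d\xi .
$$

Let the mesh and $\varepsilon$ tend to zero. The monotone function $M$ is continuous almost everywhere, so dominated convergence gives (4).

Taking $\hat\eta=0$ shows that every admissible compensation is at least $c_q$. The compensation $c_q$ itself satisfies (4), because $\sup_{[0,\xi]}d\ge\sup_{[\hat\eta,\xi]}d$. ∎

### A.3 Theorem 3

**Parts 1 and 2.** Relative to no regulation, a reduction $y\in(0,u(\eta)]$ yields $G(\eta,y)-\kappa$, which strictly increases in $y$. Hence $q^*$ is pointwise optimal, and uniquely so where $g\neq\kappa$. It is admissible with $c^*$ by Theorem 2.

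An optimal policy regulates $\eta$ only if $\kappa\le g(\eta)<\Lambda-P(\eta-u(\eta))$. For $\kappa>0$, this bounds $\eta-u(\eta)$. For concave $u$, we have $\eta-u(\eta)\ge(1-u(1))\eta$ when $\eta\ge1$, which is unbounded.

Part 3 rests on the following lemma.

**Lemma.** *If $\beta\le3$, then $N:=1/P'$ satisfies $N''>0$ on $(0,\infty)$.*

*Proof.* Let $h:=1/\bar p'$. Then $\Lambda N=\mathcal E'h$ and $\Lambda\,dN/de=\Phi'h+h'$. Thus $N''$ has the sign of

$$
\mathcal K:=\zeta^2\big(\Phi''+\Phi'h'/h+h''/h\big).
$$

From (11), $\zeta h'/h=2a_1$ and $\zeta^2h''/h=8a_1^2-6a_1a_2$. The recursion for $n_j$ gives

$$
\zeta X'=(2-3a_2)X,\qquad \zeta(\zeta X')'=(4-15a_2+12a_2a_3)X .
$$

Differentiating (12), written as $\zeta\Phi'=X+\zeta X'/(1+X)$, yields

$$
\zeta^2\Phi''=(1-3a_2)X+(2-12a_2+12a_2a_3)Y-(2-3a_2)^2Y^2 .
$$

Therefore, in every market,

$$
\begin{aligned}
\mathcal K={}&8a_1^2-6a_1a_2+(1+2a_1-3a_2)X\\
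&+(2+4a_1-12a_2-6a_1a_2+12a_2a_3)Y-(2-3a_2)^2Y^2 .
\end{aligned} \tag{14}
$$

Write $a:=a_1$ and $\epsilon:=a_2-a_1\ge0$. We claim that

$$
\epsilon\le a(1-a)^2/3\le4/81. \tag{15}
$$

Under the probability with density $p(1-p)/n_1$ relative to $\langle\cdot\rangle$, the variable $p$ has mean $a$ and variance $a\epsilon$. Its odds $p_t/(1-p_t)=\zeta/\sigma_t^2$ vary by a factor of at most 3. They therefore lie between $s$ and $3s$ times $a/(1-a)$, for some $s\in[1/3,1]$.

Let $p_-$ and $p_+$ be the corresponding bounds on $p$. Averaging $(p_+-p)(p-p_-)\ge0$, as in Bhatia and Davis (2000), gives

$$
a\epsilon\le(p_+-a)(a-p_-)=a^2(1-a)^2\,\frac{(3s-1)(1-s)}{(1-a+3sa)(1-a+sa)}.
$$

For fixed $s$, the denominator is concave in $a\in[0,1]$, so it is at least $\min\{1,3s^2\}$. The numerator equals both $\frac13-3(s-\frac23)^2$ and $s^2-(2s-1)^2$. The fraction is thus at most $1/3$, which proves (15).

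By (15), the coefficient $1-a-3\epsilon$ of $X$ in (14) is positive. Using $X=Y/(1-Y)\ge Y+Y^2$ and $a_3\ge a_2$, and collecting terms, we obtain

$$
\mathcal K\ge K_0(1-Y)^2+K_1Y(1-Y)+K_2Y^2,
$$

where

$$
\begin{aligned}
K_0&=2a(a-3\epsilon),\\
K_1&=3-9a+10a^2-15\epsilon+6a\epsilon+12\epsilon^2,\\
K_2&=2a-a^2-6(1+a)\epsilon+3\epsilon^2 .
\end{aligned}
$$

By (15), $K_0>0$ and $K_1\ge\frac{39}{40}-\frac{20}{27}>0$. Also $6(1+a)\epsilon\le2a(1-a)$, so $K_2\ge a^2>0$. Since $0\le Y<1$, we conclude that $\mathcal K>0$. ∎

**Part 3.** For $0<\kappa<\Lambda$, let $\eta_\kappa:=P^{-1}(\kappa)$. Then $g<\kappa$ on $[0,\eta_\kappa]$. For $\eta\ge\eta_\kappa$, put

$$
e_\kappa(\eta):=P^{-1}(P(\eta)-\kappa)<\eta .
$$

There, $g-\kappa$ has the sign of $\Xi(\eta):=u(\eta)-\eta+e_\kappa(\eta)$. Differentiation gives

$$
e_\kappa'=\frac{N(e_\kappa)}{N(\eta)}\in(0,1),\qquad e_\kappa''=\frac{N(e_\kappa)}{N(\eta)^2}\big[N'(e_\kappa)-N'(\eta)\big]. \tag{16}
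$$

By the lemma, $\Xi$ is strictly concave. It is negative at $\eta_\kappa$, and it tends to $-\infty$ because $e_\kappa\le P^{-1}(\Lambda-\kappa)$. If $\kappa<\sup g$, it is positive somewhere. Hence it has exactly two zeros and is positive exactly between them.

**Part 4.** Let $\nu$ be constant, and let $\sigma_t^2$ take the values $1$ and $\beta$ on periods whose lengths are in the ratio $1:\beta^3$. Their weights in $\langle\cdot\rangle$ are in the ratio $1:\beta^2$. As $\zeta\to0$, we have $n_j\sim\zeta^j\langle\sigma^{-2j}\rangle$, so

$$
\frac{a_1}\zeta\to\frac2{1+\beta},\qquad\frac{a_2}\zeta\to\frac{1+\beta}{2\beta},\qquad\frac X{\zeta^2},\ \frac Y{\zeta^2}\to\frac{2b}{1+\beta^2}.
$$

By (14),

$$
\frac{\mathcal K}{\zeta^2}\to-\frac{2(3\beta-1)(\beta-3)}{\beta(1+\beta)^2}+\frac{6b}{1+\beta^2}.
$$

For $\beta>3$, this limit is negative when $\alpha$ is close enough to $\tilde\alpha$. Then $N$ is strictly concave on some interval $[0,e_0]$.

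Choose $\kappa>0$ with $\eta_\kappa<e_0$. By (16), $d_\kappa(\eta):=\eta-e_\kappa(\eta)$ is strictly concave on $[\eta_\kappa,e_0]$ and has slope in $(0,1)$. It also satisfies $d_\kappa(\eta_\kappa)=\eta_\kappa$. Its tangent line $L$ at a point $\eta_0$ slightly above $\eta_\kappa$ therefore has $L(0)>0$ and $L(\eta_0)<\eta_0$.

Pick $k<1$ and points $\eta'<\eta_0<\eta''$ in $(\eta_\kappa,e_0)$ such that $k\eta>L(\eta)$ on $[\eta',\eta'']$. For small $\varepsilon>0$, the function

$$
u(q):=\min\{kq,\ L(q)-\varepsilon\}
$$

is a concave policy utility. It exceeds $d_\kappa$ at $\eta'$ and $\eta''$ and is below it at $\eta_0$. Hence $g(\eta'),g(\eta'')>\kappa>g(\eta_0)$. ∎

### A.4 Theorem 4

By Theorem 3(1), every optimal policy is at least $q^*$. The right side of (5) is monotone in $d$, which proves the first claim.

Under (6), $\sup_{[0,\xi]}d$ equals $0$ below the band, $u(\xi)$ inside it and $u(\eta_+)$ above it. A concave policy utility is 1-Lipschitz, and almost everywhere

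$$
\frac d{d\xi}\ell(\xi,u(\xi))+\rho(\xi,u(\xi))=u(\xi)u'(\xi)W(\xi-u(\xi)).
$$

Moreover, $\int_{\eta_+}^\eta\rho(\xi,u(\eta_+))\,d\xi=\ell(\eta_+,u(\eta_+))-\ell(\eta,u(\eta_+))$. Substituting these into (5) gives (7). The formula for linear $u$ follows from $U'(e)=-eW(e)$ with $e=(1-k)\xi$. ∎

### A.5 Theorem 5

We have

$$
\partial_yS=P'(\eta-y)\big[1-\lambda y\,(W/P')(\eta-y)\big]\le P'(0).
$$

By (3), the bracket strictly decreases in $y$ and is nondecreasing in $\eta$. Hence $S(\eta,\cdot)$ strictly increases up to $d^I(\eta)$ and strictly decreases afterwards, and $d^I$ is nondecreasing. As the unique maximizer over $[0,u(\eta)]$, $d^I$ is also continuous.

**Part 1.** Up to an additive constant, the objective of $\mathsf P_\lambda$ is

$$
\mathcal J=\int\big[S(\eta,d(\eta))-\kappa\mathbf 1\{d(\eta)>0\}-\lambda R(\eta)\big]dF .
$$

Given an admissible mechanism, let $m(\eta):=\min\{\sup_{[0,\eta]}d,\ d^I(\eta)\}$. The shape of $S$ gives

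$$
S(\eta,d)-\kappa\mathbf 1\{d>0\}\le(S(\eta,m)-\kappa)^+ .
$$

Theorem 2 and Tonelli's theorem give $\int R\,dF\ge\int\iota\,\rho(\eta,m)\,dF$. Thus $\mathcal J\le\int H(\eta,m)\,dF$. Changing $m$ at countably many points makes it a ceiling.

Conversely, given a ceiling $m$, take $d=m\mathbf 1_A$ with the compensation (5). Since $\sup_{[0,\eta]}d\le m(\eta)$, we get $\mathcal J\ge\int H(\eta,m)\,dF$. This remains true if the followers with $S(\eta,m)=\kappa$ are added to $A$.

By Helly's selection theorem, a maximizing sequence of ceilings has a subsequence that converges almost everywhere to a ceiling. Since $H$ is continuous and $H\le\Lambda$, Fatou's lemma shows that the limit is a maximizer.

We will use the following *comparison rule*. Suppose that $m$ is a maximizer and that a ceiling $m'$ has $H(\eta,m')>H(\eta,m)$ wherever $m'\ne m$. Then $m'=m$ almost everywhere, and hence everywhere by right-continuity.

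**Part 2.** If $\eta-d^I(\eta)\le M$, then $\lambda(\eta-M)(W/P')(M)\le1$, which bounds $\eta$. Thus $\eta-d^I(\eta)\to\infty$, and

$$
S(\eta,d^I(\eta))\le\Lambda-P(\eta-d^I(\eta))\to0 .
$$

This gives $\bar\eta$. Beyond $\bar\eta$, $H=-\lambda\iota\rho$ strictly decreases in $y$. By the comparison rule, $m$ equals $\bar m:=m(\bar\eta)$ there.

If $A\neq\emptyset$, then $\bar m>0$. Replace $m$ by $\min\{m,\bar m-\varepsilon\}$. For small $\varepsilon$, the rent term improves on $[\bar\eta,\bar\eta+1]$ by at least $c_0\varepsilon$, with $c_0>0$ fixed, and it worsens nowhere. The surplus term loses at most

$$
P'(0)\,\varepsilon\,F\big(A\cap\{m>\bar m-\varepsilon\}\big).
$$

By optimality, letting $\varepsilon\to0$ gives $F(A\cap\{m=\bar m\})\ge c_0/P'(0)>0$.

**Part 3.** Split $[0,\bar\eta)$ into $n$ half-open cells of equal probability, and add the cell $[\bar\eta,\infty)$. Consider the ceilings that are constant on cells and take values in $\{0,\bar\eta/n,\dots,\bar\eta\}$. The best one is a longest monotone path in an $(n+1)\times(n+1)$ array of cell integrals of $H$.

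To bound its error, replace a maximizer $m$ on each cell by its value at the left endpoint, rounded down to the grid. The resulting ceiling $m_n\le m$ has no larger rent term, and $\int_0^{\bar\eta}(m-m_n)\,dF\le2\bar\eta/n$. Since $\partial_yS\le P'(0)$, the claim follows from the construction in Part 1. ∎

### A.6 Theorem 6

For small $\lambda$, we have $\partial_y\tilde S>0$ on the compact set $\{\eta\le\eta_+,\ y\le u(\eta)\}$. In particular, $d^I=u$ on $[0,\eta_+]$. The ceiling $\min\{u,u(\eta_+)\}$ has a rent term of order $\lambda$, because $\int_{\eta_+}^\infty\rho(\xi,y)\,d\xi\le\ell(\eta_+,y)$. Therefore

$$
\max_m\int H\,dF\ge\int_{\eta_-}^{\eta_+}(g-\kappa)\,dF-O(\lambda)>0. \tag{17}
$$

Let $m$ be a maximizer and $A':=\{\eta:S(\eta,m(\eta))\ge\kappa\}$. By (17), $A'$ is nonempty. It lies in $(\eta_-,\eta_+)$, since $S<g$ when $m>0$. It is closed, since $S(\eta,m(\eta))$ is right-continuous and has only upward jumps.

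**Step 1: $A'$ is an interval.** Suppose that $(h_1,h_2)$ is a gap of $A'$ with endpoints in $A'$, and put $m_i:=m(h_i)$. In the gap, $H$ strictly decreases in $y\le m(\eta)$. By the comparison rule, $m=m_1$ there. On $[h_1,h_2]$, define

$$
J(\eta):=\tilde S\big(\eta,\min\{u(\eta),m_2\}\big)+\lambda\iota(\eta)\rho(\eta,m_1).
$$

Since $\tilde S$ increases in $y$, we have $J(h_1)\ge S(h_1,m_1)\ge\kappa$. Keeping the level $m_1$ on $[h_2,h_2+\varepsilon)$ cannot improve on $m$. Letting $\varepsilon\to0$ gives

$$
\tilde S(h_2,m_2)-\kappa=H(h_2,m_2)\ge H(h_2,m_1)\ge-\lambda\iota(h_2)\rho(h_2,m_1),
$$

so $J(h_2)\ge\kappa$.

We next show that $J>\kappa$ inside the gap. The difference $J-G(\cdot,\min\{u,m_2\})$ has supremum norm and Lipschitz constant $O(\lambda)$, uniformly over all possible gaps and levels. This holds because $\ell$ and $\rho$ are smooth, $\iota$ is $C^1$ and $u$ is Lipschitz. Let $\tau:=u^{-1}(m_2)$.

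- *The range $\eta\ge\tau$.* Since $G(h_2,m_2)\ge\kappa$, we have $m_2\ge\kappa/P'(0)$. Hence $\partial_\eta G(\eta,m_2)=P'(\eta)-P'(\eta-m_2)$ is below a fixed negative constant. For small $\lambda$, $J$ strictly decreases here.
- *The range $\eta<\tau$.* Here the leading term of $J$ is $g$. Almost everywhere,
$$
g'=P'(\eta-u)\big[u'-1+P'(\eta)/P'(\eta-u)\big].
$$
By (16), the bracket tends to the right derivative of $\Xi$ as $\eta\downarrow\eta_-$, and to its left derivative as $\eta\uparrow\eta_+$. By strict concavity, the first is positive and the second is negative. So there are fixed $\eta'<\eta''$ and $c_1>0$ with $g'\ge c_1$ on $[\eta_-,\eta']$, $g\ge\kappa+c_1$ on $[\eta',\eta'']$, and $g'\le-c_1$ on $[\eta'',\eta_+]$. For small $\lambda$, $J$ respectively increases strictly, exceeds $\kappa$, and decreases strictly on these three ranges.

Thus $J$ has no interior local minimum with value at most $\kappa$, and so $J>\kappa$ on $(h_1,h_2)$. Raising $m$ to $\min\{u,m_2\}$ on $[h_1,h_2)$ then improves $H$ by at least $J-\kappa>0$ throughout the gap. This contradicts optimality.

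**Step 2: the shape.** Write $A'=[\eta_1,\eta_3]$, $\bar m:=m(\eta_3)$ and $\eta_2:=u^{-1}(\bar m)\le\eta_3$. Lowering $m$ improves $H$ outside $A'$, and raising it improves $H$ on $A'$. The comparison rule gives

$$
m=\min\{u,\bar m\}\,\mathbf 1\{\eta\ge\eta_1\}.
$$

By A.5, the reduction $m\mathbf 1_{A'}$ is optimal, and its policy is the one in (8).

The optimal value is at most $\int_{\eta_1}^{\eta_3}\big[G(\eta,u(\min\{\eta,\eta_2\}))-\kappa\big]dF$. Comparing with (17) and using $f>0$, we see that every limit point of $(\eta_1,\eta_2,\eta_3)$ as $\lambda\to0$ equals $(\eta_-,\eta_+,\eta_+)$. Hence $\eta_1<\eta_2$ for small $\lambda$. Theorem 5(2) gives $\eta_2<\eta_3$.

**Step 3: the equations.** Varying $\eta_1$ gives $H(\eta_1,u(\eta_1))=0$. Since $\eta_1\in A'$, this means that $\tilde S(\eta_1,u(\eta_1))=\kappa$. Continuity at the right endpoint of $A'$ gives $S(\eta_3,\bar m)=\kappa$.

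For $y$ near $\bar m$, the expression

$$
\int_{\eta_1}^{\eta_3}\big[S(\eta,\min\{u,y\})-\kappa\big]dF-\lambda\int_{\eta_1}^\infty\iota\,\rho(\eta,\min\{u,y\})\,dF
$$

is at most the optimal value, with equality at $y=\bar m$. It is differentiable in $y$, because $\partial_y\rho=-yW'(\eta-y)$, $W'$ is integrable, and $\iota f=1-F$ is bounded and continuous. Setting the derivative to zero gives the last equation in (9). ∎

### A.7 Theorem 7

For constant $\sigma$, the weight $p$ does not depend on time, and $P=\Lambda p$. By A.1, $W$ is a positive multiple of

$$
(1-p)^3\exp(-bp^2/2)/Q,\qquad Q:=1+bp^2(1-p).
$$

Since $Q\ge1$, $Q_p\ge-bp$ and $Q_{pp}\le2b$,

$$
\frac{W_{pp}}W=\Big(\frac3{1-p}+bp+\frac{Q_p}Q\Big)^2-\frac3{(1-p)^2}-b-\frac{Q_{pp}}Q+\frac{Q_p^2}{Q^2}\ \ge\ 6-3b\ \ge\ 0 .
$$

Thus $-W'/P'=-W_p/\Lambda$ is positive and nonincreasing. Together with (3) and the monotonicity of $\iota$, this shows that $\partial_y\tilde S/P'(\eta-y)$ strictly decreases in $y$ and is nondecreasing in $\eta$.

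As in A.5, $\tilde S(\eta,\cdot)$ strictly increases up to $d^\circ(\eta)$ and strictly decreases afterwards, and $d^\circ\le d^I$ is continuous and nondecreasing. If $\kappa=0$, then $H=\tilde S$ for $y\le d^I$, so the ceiling $d^\circ$ is pointwise optimal.

Let $\kappa>0$ and let $m$ be a maximizer. The function $H=\max\{\tilde S-\kappa,-\lambda\iota\rho\}$ strictly decreases in $y\ge d^\circ$, so $m\le d^\circ$ by the comparison rule. By right-continuity, each point of $A$ has a right neighborhood in $A$. The components of $A$ are therefore nondegenerate intervals, and there are at most countably many.

On a component $I$, raising $m$ to $\min\{d^\circ,\sup_Im\}$ preserves monotonicity and strictly improves $H$ wherever it changes $m$. The two functions thus agree almost everywhere on $I$, and hence everywhere on $I$ by right-continuity. ∎

### A.8 Theorem 8

Positivity follows from $P'>0$. Since $b<\Theta$, we have $\mu<1$, and so $1-p_t\le\sigma_t^2/\zeta\le\alpha\sigma_t^2/e$. Taking $e=\eta-u(\eta)$ in $g\le\Lambda-P(e)=\Lambda\langle1-p\rangle$ gives (10).

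Let $\beta\le3$ and let $u$ be concave. By the strict concavity of $\Xi$ in A.3, every set $\{g>\kappa\}$ is an interval, and $g$ takes each positive value at most twice. Moreover, $g$ is continuous, $g(0)=0$, and $g\to0$ by (10). Hence $g$ strictly increases to a unique maximum and then strictly decreases. The monotonicity of $\eta_\pm$ follows. ∎

## Appendix B. Numerical Example

We use the second experiment of WZ: $T=50$, $r=0.04$, $\nu=0.03$, $\sigma=0.17$, $\tilde\alpha=0.3$, $\alpha=0.25$, $\kappa=0.5$ and $u(q)=0.9q$.

The bound (10) reads $g(\eta)\le0.075/\eta$. For every $\eta>0.15$, the threshold policy is therefore strictly worse than no regulation. This counterexample involves no numerical approximation.

Solving (2) gives the following rounded values, which the proofs do not use.

| $\eta$ | 0.0056 | 0.0105 | 0.0198 | 0.05 | 0.10 |
|---|---|---|---|---|---|
| $g(\eta)$ | 0.50 | 0.54 | 0.50 | 0.35 | 0.23 |

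The optimal band is approximately $(0.0056,\,0.0198)$, and its lower end matches the threshold $0.006$ reported by WZ. Their experiments cover $\eta\le0.01$, so they stop just before the gain peaks near $\eta=0.0105$.
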